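# Budgeted Allocations: a 1.271-Approximation for Uniform Prices and Equal Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline budgeted allocation can be approximated to within 4/3 (Srinivasan; Chakrabarty & Goel), and to within $4/3-c$ for a small unspecified $c>0$ (Kalaitzis). We obtain explicit better ratios for two special cases by a randomized rounding of the configuration LP. If prices are uniform and budgets are equal, the ratio is $1.271$. If budgets are arbitrary, and for each keyword either all nonzero bids exhaust their bidders' budgets or all bids are at most half of them, the ratio is $5/4+\epsilon$. We do not improve the ratio for general instances.

## 1 Introduction

In the budgeted-allocation problem, a search engine sells a set $V$ of keywords to a set $U$ of bidders. Bidder $i$ offers $b_{i,j}$ for keyword $j$ and never pays more than $B_i$ in total. We seek disjoint sets $C_i\subseteq V$ that maximize the revenue $\sum_i\min\{B_i,\sum_{j\in C_i}b_{i,j}\}$. Without loss of generality $b_{i,j}\le B_i$.

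Our main subject is the *restricted* problem, in which all budgets are equal and each keyword $j$ has a price $p_j$ with $b_{i,j}\in\{0,p_j\}$ for all $i$. The natural LP relaxation has integrality gap $4/3$ already in this case. To see this, take two bidders of budget 2 who share a keyword of price 2, and give each a private keyword of price 1.

**Known results.** A $\rho$-approximation is a polynomial-time algorithm whose expected revenue is at least $1/\rho$ times the optimum. Andelman & Mansour [1] obtained the ratio $e/(e-1)$, and Azar, Birnbaum, Karlin, Mathieu & Nguyen [2] obtained $3/2$. Srinivasan [7] and Chakrabarty & Goel [3] independently reached $4/3$, and the latter authors proposed the stronger configuration LP.

Kalaitzis, Mądry, Newman, Poláček & Svensson [6] rounded the configuration LP to within $4/3-c$ for the restricted problem. They also showed that the restricted problem is NP-hard to approximate better than $16/15$. Kalaitzis [5] then obtained $4/3-c$ for all instances. Both approximation theorems are stated for some small constant $c>0$. Under the unique games conjecture, the general problem cannot be approximated better than $243/227$ (Viswanathan [8]).

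**Our results.** For the restricted problem, we recover a $0.787$ fraction of the value of any solution to the configuration LP. This gives a $1.271$-approximation (Theorem 1).

Section 3 allows arbitrary budgets and non-uniform bids, under the assumption that each keyword is either *full* (every nonzero bid on it equals the bidder's budget) or *light* (every bid on it is at most half the bidder's budget). There we recover a $4/5$ fraction (Theorem 2).

The gap example above belongs to both classes, so neither bound can be proved against the natural LP. Both bounds improve on [3, 5, 6, 7] for their classes. Our method falls short of the general problem, for a reason explained in Section 3.2.

Several ingredients come from earlier work. The plan of assigning expensive keywords first, with negative correlation among the bidders, is from [6]. Shifting a fractional solution between bidders before rounding it is also used in [5]. Our rounding step is the load-preserving step of [7], a relative of dependent rounding [4]. What we add is an exchange of cheap keywords that is linear in the errors of the first rounding. This reduces the analysis to a computation of variances.

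## 2 The algorithm and analysis

In this section the instance is restricted. Scale it so that all budgets are 1 and all prices lie in $(0,1]$. Keyword $j$ is *large* if $p_j>3/5$, and *small* otherwise.

A solution to the configuration LP gives each bidder $i$ a probability distribution over sets $C_i$ of keywords that $i$ bids on, such that $\sum_i\Pr[j\in C_i]\le1$ for every $j$. Its value is $\sum_iv_i$, where $v_i$ is the expected payment of $i$ for $C_i$. For every fixed $\epsilon>0$, a solution with polynomial support and value at least $1-\epsilon$ times the LP optimum can be found in polynomial time [3].

**Notation.** Write $z_+=\max\{z,0\}$. The *load* of a bidder under a fractional allocation $x$ is $\sum_jb_{i,j}x_{i,j}$, without truncation at the budget. We drop the subscript $i$ when the bidder is fixed.

We trim the random set $C=C_i$ to a vector $\chi\in[0,1]^V$ as follows.

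- If $C$ contains at least two large keywords, keep two of them and nothing else.
- Otherwise keep the large keyword, if there is one. If the total price of $C$ exceeds 1, scale the small keywords down by a common factor so that the load becomes 1.

Let $G$ and $S$ be the loads of $\chi$ from large and small keywords respectively, and let $\hat G=\min\{G,1\}$. The payment for $C$ is then $\hat G+S$. Put $x_{i,j}=\mathbf E[\chi_j]$ and
$$a=\mathbf E[G],\qquad s=\mathbf E[S],\qquad u=1-v,\qquad w=\mathbf E[G-\hat G],\qquad \ell=a+s=1-u+w .$$
Note that $u,w\in[0,1]$. When two large keywords are kept, $G-\hat G>1/5$. Therefore
$$\sum_{j\text{ large}}x_{i,j}\le1+5w,\qquad s\le1-a+w. \tag{1}$$

For each keyword we add a private dummy bidder who holds its unallocated fraction. From now on $\sum_ix_{i,j}=1$ for every $j$.

### 2.1 The rounding step

The procedure ROUND takes a fractional allocation in which every keyword is fully allocated. It works on the bipartite graph of edges $(i,j)$ with $x_{i,j}\in(0,1)$, in which no keyword has degree one.

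In each iteration, pick a cycle if there is one, and otherwise a maximal path. Both ends of such a path are bidders of degree one. Change the values on consecutive edges $(i,j)$ alternately by $+z/p_j$ and $-z/p_j$. Here $z$ is one of the two extreme values that keep all variables in $[0,1]$, chosen at random so that $\mathbf E[z]=0$. Each iteration makes an edge integral and preserves all keyword totals, and each variable keeps its expectation.

A load can change only at an end of a path. Consider the first moment at which bidder $i$ has at most one fractional edge. Let $\alpha$ be the total price of the keywords then wholly assigned to $i$. Let $\beta$ and $\pi$ be the price and the value of its fractional edge, with $\beta=\pi=0$ if there is none. We call $(\alpha,\beta,\pi)$ the *state* of $i$.

**(P1)** The initial load of $i$ equals $\alpha+\beta\pi$. Given the state, the final load is $\alpha+\beta$ with probability $\pi$, and $\alpha$ otherwise.

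Say that the state has *type 1* if $\alpha=0$, and *type 2* otherwise. Let $Z_i$ be the final load of $i$ minus its initial load. For $t\in\{1,2\}$, let $Z_i^{(t)}$ equal $Z_i$ if the state has type $t$, and 0 otherwise. These variables have mean zero.

**(P2)** For $i\ne k$ and $t,t'\in\{1,2\}$, we have $\mathbf E[Z_i^{(t)}Z_k^{(t')}]\le0$.

Indeed, the type of a bidder is known before its load first changes, so $Z_i^{(t)}$ is a sum of martingale differences, one for each iteration. Differences from distinct iterations are orthogonal. Within one iteration at most two loads change, and they move in opposite directions.

The next lemma bounds the payment of a bidder whose load is rounded as in (P1). Apart from the term $Q$, it is essentially the small-bids calculation of [3, 7].

**Lemma 1.** *Let $0<\tau\le1$ and $A\ge0$. Let $X$ equal $\alpha+\beta$ with probability $\pi$ and $\alpha$ otherwise, where $\alpha\ge0$ and $0\le\beta\le\tau$. Put $\mu=\mathbf E[X]$ and $L=A+\mu$. Let $Q=(A-\mu-1+\tau)_+^2$ if $A\le1$, and $Q=0$ otherwise. Then*
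$$\mathbf E[\min\{1,A+X\}]\ \ge\ L-\frac{(L-1+\tau)_+^2-Q}{4\tau}.$$

*Proof.* First suppose $Q=0$. The expected overflow $\mathbf E[(A+X-1)_+]$ equals $L-1$ if $A+\alpha\ge1$. Otherwise it equals $\pi(L-1+\beta(1-\pi))_+\le\pi(L-1+\tau-\tau\pi)_+$. In both cases the AM–GM inequality bounds it by $(L-1+\tau)_+^2/(4\tau)$.

Now suppose $Q>0$, and let $c=1-A$. Then $c\ge0$ and $c+\mu\le\tau$, and the claim simplifies to $\mathbf E[\min\{c,X\}]\ge c\mu/\tau$. The left side is $c$ if $\alpha\ge c$, and $\mu$ if $\alpha+\beta\le c$; both suffice. In the remaining case we use $\pi\ge(\mu-\alpha)/\tau$ to get
$$\mathbf E[\min\{c,X\}]=\alpha+\pi(c-\alpha)\ \ge\ \frac{c\mu+\alpha(\tau-\mu-c+\alpha)}{\tau}\ \ge\ \frac{c\mu}\tau .\qquad\square$$

### 2.2 The algorithm

For each small keyword $j$ we fix numbers $t^j_{i,k}=t^j_{k,i}\ge0$, for $i\neq k$, such that
$$\sum_{k\ne i}t^j_{i,k}=\min\{x_{i,j},1-x_{i,j}\}\quad\text{for all } i. \tag{2}$$
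These exist for the following reason. Since $\sum_ix_{i,j}=1$, no right-hand side of (2) exceeds the sum of the others. Lay out arcs of these lengths around a circle, and let $t^j_{i,k}$ be the length of the part of arc $i$ that is antipodal to arc $k$.

Define
$$c_{i,k}=\sum_{j\text{ small}}p_jt^j_{i,k},\qquad m_i=\sum_{k\neq i}c_{i,k}=\sum_{j\text{ small}}p_j\min\{x_{i,j},1-x_{i,j}\}\le s_i,$$
and let $M_i=\max\{a_i,1-a_i\}$. Set
$$\theta_i=\begin{cases}\min\{1/2,\ m_i/(2M_i)\}&\text{if $\ell_i>3/5$ and $a_i<3/4$,}\\ 0&\text{otherwise.}\end{cases}$$
Dummy bidders have $\theta_i=0$. The algorithm has three steps.

1. Apply ROUND to the large keywords. Let $A_i=a_i+Z_i$ be the resulting large load of $i$. From now on, states and the variables $Z_i^{(t)}$ refer to this run.
2. Let $\xi_i=-(\theta_i/m_i)Z_i^{(1)}$, with $\xi_i=0$ if $\theta_i=0$. For each small keyword $j$, set
$$x'_{i,j}=x_{i,j}+\sum_{k\ne i}t^j_{i,k}(\xi_i-\xi_k). \tag{3}$$
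3. Apply ROUND to $x'$.

In a state of type 1 we have $A_i\in[0,1]$. Hence $|Z_i^{(1)}|\le M_i$ and $|\xi_i|\le1/2$, so $x'\ge0$ by (2). The symmetry of $t^j$ shows that keyword totals are unchanged. Thus $x'$ is feasible, and the algorithm runs in polynomial time.

### 2.3 Analysis

Let $R_i$ be the final payment of $i$, and write $\sigma_{i,t}^2=\mathbf E[(Z_i^{(t)})^2]$. The small load of $i$ under $x'$ is
$$\mu_i=s_i-\theta_iZ_i^{(1)}+N_i,\qquad\text{where } N_i=-\sum_{k\ne i}c_{i,k}\xi_k .$$
The term $N_i$ is the disturbance caused by the other bidders. By (P2) and $|\xi_k|\le1/2$,
$$\mathbf E[N_i]=0,\qquad|N_i|\le s_i/2,\qquad\mathbf E[Z_i^{(t)}N_i]\le0\quad(t=1,2). \tag{4}$$
Property (P2) also gives $\mathbf E[N_i^2]\le\sum_kc_{i,k}^2\mathbf E[\xi_k^2]$. Since $c_{i,k}=c_{k,i}$, we have $\sum_ic_{i,k}^2\le m_k^2$, and so
$$\sum_i\mathbf E[N_i^2]\le\sum_k\theta_k^2\sigma_{k,1}^2 .$$
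It therefore suffices to prove, for every non-dummy bidder, that
$$\mathbf E[R]+\tfrac5{12}\left(\mathbf E[N^2]-\theta^2\sigma_1^2\right)\ \ge\ 0.787\,v. \tag{5}$$

Fix such a bidder. Conditional on Step 1, Lemma 1 applies to Step 3 with $\tau=3/5$, so that $1/(4\tau)=5/12$.

**Lightly loaded bidders.** Suppose $\ell\le3/5$. Then $\theta=0$. Since $a\le3/5$, the state has type 1 and $A\le1$. Let $d=(s-2/5)_+$, and note that $(\mu-2/5)_+^2\le(d+N)^2$. We use $\min\{1,A+X\}\ge A+(1-A)\min\{1,X\}$, and bound $\mathbf E[\min\{1,X\}]$ by Lemma 1. Together with (4), this gives
$$\mathbf E[R]\ge a+\mathbf E\left[(1-A)\left(s+N-\tfrac5{12}(d+N)^2\right)\right]\ge\ell-as-\tfrac5{12}d^2-\tfrac5{12}\mathbf E[N^2].$$
Here $as\le\ell^2/4\le0.15\,\ell$. Also $d\le\min\{1/5,\ell/3\}$, so $\frac5{12}d^2\le\ell/36$. As $\ell\ge v$, (5) follows.

**Reduction to a variance bound.** From now on $\ell>3/5$, that is, $u-w<2/5$. The total load $L=A+\mu$ satisfies
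$$L-\ell=(1-\theta)Z^{(1)}+Z^{(2)}+N .$$
By (4), its variance is at most $(1-\theta)^2\sigma_1^2+\sigma_2^2+\mathbf E[N^2]$. Put
$$h(\theta)=(1-\theta)^2+\theta^2,\qquad W=h(\theta)\sigma_1^2+\sigma_2^2-\mathbf E[Q].$$
By Lemma 1, the left side of (5) is at least $\ell-\frac5{12}\left((\ell-2/5)^2+W\right)$. Substituting $v=1-u$ and $\ell=1-u+w$, we see that (5) holds whenever
$$W\le W^*:=0.1512+0.6888\,u+1.2\,w-(u-w)^2 .$$

By (P1), $W\le\sigma_1^2+\sigma_2^2\le1/4$. This settles two ranges at once.

- If $w>0.1$, then $W^*=0.1512+1.2w-w^2+u(0.6888-u+2w)>1/4$.
- If $t=u-w>0.2088$, then $W^*\ge0.1512+t(0.6888-t)>1/4$.

So assume $w\le0.1$ and $u-w\le0.2088$. Then $(u-w)^2\le0.2088u+w^2$, and it remains to prove that
$$W\le0.1512+0.48\,u+1.2\,w-w^2. \tag{6}$$

The next lemma is where the configuration LP is stronger than the natural one. It says that a bidder with a large rounding error has many small keywords available for exchange.

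**Lemma 2.** *Let $f\in[0,1/2]$ satisfy $f(1-f)=(\sigma_1^2-w)_+$. Then $m\ge f-u$.*

*Proof.* If $a=0$ then $f=0$, so assume $a>0$. Consider the sum of $p_j(p_j-a)_+$ over the large keywords $j$ that the bidder receives. In a state of type 1 we have $\pi=a/\beta$. The conditional expectation of this sum is then $a(\beta-a)$, which is also the conditional variance of $A$. Since ROUND preserves expectations,
$$\sigma_1^2\le\sum_{j\text{ large}}x_{i,j}\,p_j(p_j-a)_+\le\mathbf E[(G-a)_+]\le T+w,\qquad\text{where } T=\mathbf E[(\hat G-\mathbf E[\hat G])_+].$$
Thus $T\ge f(1-f)$.

Let $I$ be the indicator of the event $\hat G>\mathbf E[\hat G]$, and let $q=\mathbf E[I]$. Since $\hat G\in[0,1]$, we have $T=\mathrm{Cov}(\hat G,I)\le q(1-q)$. Hence $f\le q\le1-f$, and so $|I-q|\le1-f$.

Any random variable $Y\in[0,1]$ satisfies $\mathrm{Cov}(Y,I)=\mathbf E[Y(I-q)]=\mathbf E[(Y-1)(I-q)]$. Therefore
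$$|\mathrm{Cov}(Y,I)|\le(1-f)\min\{\mathbf E[Y],1-\mathbf E[Y]\}.$$
Now write $\hat G=1-(1-\hat G-S)-\sum_{j\text{ small}}p_j\chi_j$. Apply the last inequality to each $\chi_j$, and to $1-\hat G-S$, which has mean $u$. We get $T\le(1-f)(u+m)$, so $f\le u+m$. $\square$

Suppose $a<3/4$, and put $r=f(1-f)/M$. A state of type 1 has variance at most $a(1-a)=M(1-M)$, so
$$0\le r\le(1-M)\Pr[\text{type 1}]. \tag{7}$$
By Lemma 2, $\theta\ge(f-u)/(2M)$. The function $h$ is decreasing and 2-Lipschitz on $[0,1/2]$. Since $2M\ge1$, we also have $h(f/(2M))\le1-r$. Hence $h(\theta)\le1-r+u/M$. Using $\sigma_1^2\le Mr+w$ and $h(\theta)\le 1$, we obtain
$$h(\theta)\sigma_1^2\le Mr(1-r)+(1-M)u+w. \tag{8}$$

We now prove (6) in three cases, according to the value of $a$.

**Case I: $a\le3/5$.** Every state has type 1. By (7) and (8),
$$W\le M^2(1-M)+(1-M)u+w .$$
If $M\ge0.52$, this is at most $4/27+0.48u+w$. If $1/2\le M<0.52$, it is at most $0.13+0.5u+w\le0.15+0.48u+w$. Both bounds imply (6).

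**Case II: $3/5<a<3/4$.** Here $M=a$. Write $e=1-a$. A state of type 2 has $z:=\beta\pi=a-\alpha\le a-3/5$, so its variance $z(\beta-z)$ is at most $D=(a-3/5)(8/5-a)$. By (7) and (8),
$$W\le ar(1-r)+D(1-r/e)+0.4u+w .$$
Let $\zeta=5/3-2a$, and use $r(1-r)\le\zeta^2+(1-2\zeta)r$. The first two terms are then bounded by a linear function of $r\in[0,e]$, so it suffices to check the endpoints.

- At $r=e$ the function equals $a(4/9-a/3)\le4/27$.
- At $r=0$ it equals $a(5/3-2a)^2+D$. The derivative of this expression in $a$ is $12a^2-\frac{46}3a+\frac{224}{45}$, which is always positive. Its value at $a=3/4$ is below $0.149$.

Thus $W\le0.149+0.4u+w$, which implies (6).

**Case III: $a\ge3/4$.** Now $\theta=0$. Again write $e=1-a$, which may be negative. Conditional on the state, let $\omega$ be the variance of $A$ minus the expectation of $Q$, and let $n$ be the expected number of large keywords received. Then $W=\mathbf E[\omega]$, and $\mathbf E[n]\le1+5w$ by (1).

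A state of type 2 has $\omega\le z(1-z)$ and $n\ge1+z$, where $z=\beta\pi\in[0,2/5-e]$.

A state of type 1 can occur only if $e>0$, and it has $n=a/\beta\ge1-e$. With probability $a/\beta\ge a$ the bidder receives the keyword of price $\beta$. By (4) we always have $\mu\le1.5s$, so in that event $Q\ge(\beta-0.4-1.5s)_+^2$. Using $y_+^2\ge0.4y-0.04$, then $\beta\le1$ and (1), we get
$$\omega\le a\,(0.6\beta-a+0.2+0.6s)\le a\,(1.6e-0.2+0.6w)\le e-0.1+0.6aw .$$
The last step uses $(1-e)(1.6e-0.2)=e-0.1-1.6(e-1/4)^2$.

Suppose that numbers $\lambda\ge0$ and $K$ satisfy

(i) $z(1-z)\le K+\lambda z$ for all $z\in[0,2/5-e]$, and

(ii) $(1+\lambda)e-0.1+0.6(1-e)w\le K$.

Then $\omega\le K+\lambda(n-1)$ in every state, and so $W\le K+5\lambda w$. We choose $\lambda$ and $K$ as follows.

- If $0.215\le e\le1/4$, take $\lambda=0$ and $K=0.151+0.6w$. Condition (i) holds since $z\le0.185$, and (ii) is immediate. So $W\le0.151+0.6w$.
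- If $1/6\le e<0.215$, take $\lambda=0.12$ and $K=0.151+0.5w$. Condition (i) holds since $z(0.88-z)<0.151$ for $z\le7/30$, and (ii) is immediate. So $W\le0.151+1.1w$.
- If $e<1/6$, let $\zeta=\max\{0.388,5w\}\le1/2$, and take $\lambda=1-2\zeta$ and $K=\zeta^2$. Condition (i) says that $(z-\zeta)^2\ge0$. The left side of (ii) increases with $e$, so it is at most $0.104+w/2\le0.104+\zeta/10\le\zeta^2$. So $W\le\zeta^2+5(1-2\zeta)w$.

The first two bounds imply (6) because $w\le0.1$. For the third, if $\zeta=0.388$ then $w<0.08$ and $W\le0.1506+1.12w$, which implies (6). If $\zeta=5w$ then $W\le5w-25w^2$. This implies (6) because $24w^2-3.8w+0.1512$ has negative discriminant.

This proves (5) for every bidder. Summing over the bidders, and solving the LP to within a factor of $1-10^{-4}$, we obtain our main result.

**Theorem 1.** *Consider an instance of budgeted allocation with uniform prices and equal budgets. Any solution to its configuration LP can be rounded, in randomized polynomial time, to an allocation whose expected revenue is at least $0.787$ times the value of that solution. Hence, on such instances, the problem has a randomized $1.271$-approximation and the configuration LP has integrality gap less than $1.271$.*

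## 3 Extensions

### 3.1 Arbitrary budgets, with full and light keywords

We now let budgets and bids vary between bidders, and assume that every keyword is full or light, as defined in Section 1. Each bidder's bids, loads and payments are measured in units of its own budget.

Trim $C_i$ to a single full keyword if it contains one. Otherwise scale it down, if necessary, so that its load is 1. Define $x$, the dummy bidders and the numbers $t^j_{i,k}$ as before, with light keywords in the role of small ones.

Fix a bidder $i$. Let $P$ be its total mass on full keywords, let $y=1-P$, and let $s\le y$ be its light load, so that $v=P+s$. Put
$$c_{i,k}=\sum_{j\text{ light}}b_{i,j}t^j_{i,k},\qquad m=\sum_{k\ne i}c_{i,k}.$$
If $s=0$, the algorithm below earns at least $P=v$ from $i$. So in the analysis we assume $s>0$. Every light keyword has $x_{i,j}\le y$, so (2) gives
$$s\min\{1,P/y\}\le m\le s. \tag{9}$$

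The algorithm changes as follows.

1. Apply ROUND to the full keywords, treating all their prices as 1. Bidder $i$ receives $Y_i\in\{0,1\}$ of them, where $\mathbf E[Y_i]=P_i$. By (P2), $\mathrm{Cov}(Y_i,Y_k)\le0$ for $i\ne k$.
2. Let $\gamma_i=(1+\min\{P_i,y_i\})/2$ and $\xi_i=\gamma_i(P_i-Y_i)$, with $\xi_i=0$ for dummy bidders. Then $|\xi_i|\le1/2$ and $\mathbf E[\xi_i^2]\le9/64$. Define $x'$ on the light keywords by (3).
3. Delete the dummy bidders and round $x'$ by the algorithm of [7].

We recall what is needed about Step 3. The fractional edges are first made into a forest, as in [2]. To do so, move along a cycle so that all loads and all keyword totals but one stay fixed, in a direction that does not increase the remaining total. The rounding of the forest then has property (P1), with $\beta$ a single bid of the bidder [7, Section 2.2].

So Lemma 1 applies with $\tau=1/2$. A bidder with $Y_i=0$ and light load $\mu$ under $x'$ pays, in expectation, at least
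$$\psi(\mu):=\mu-\tfrac12(\mu-\tfrac12)_+^2\ \ge\ 1-\tfrac12(\tfrac32-\mu)^2 .$$

Let $\lambda=s/y\le1$ and $m'=m/\lambda$. By (9), $\min\{P,y\}\le m'\le y$. The load $\mu$ is a fixed convex combination, over $k\ne i$, of the nonnegative numbers $\lambda\left(y+m'(\xi_i-\xi_k)\right)$. The function $\psi$ is concave and $\psi(0)=0$. Hence, when $Y_i=0$, the value $\psi(\mu)$ is at least the same convex combination of the numbers
$$\lambda\left(1-\tfrac12(H+m'\xi_k)^2\right),\qquad\text{where } H=\tfrac12+P-\gamma Pm'\ge\tfrac12 .$$

As $H\ge m'/2$, the square $(H+m'\xi_k)^2$ is a nonincreasing function of $Y_k$. It therefore has nonpositive covariance with $1-Y_i$, and we obtain
$$\mathbf E[R]\ge P+s-\lambda\Lambda,\qquad\text{where }\Lambda=\frac y2\left(H^2+\frac9{64}m'^2\right).$$
Since $\lambda=\lambda P+s\le v$, it remains to show that $\Lambda\le1/5$. The quantity $\Lambda$ is convex in $m'$, so it suffices to check the extreme values of $m'$.

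**Case I: $P\ge1/2$.** Then $m'=y$ and $\gamma P=(1-y^2)/2\ge3/8$. So
$$\Lambda\le\frac y2\left(\frac32-\frac{11}8y\right)^2+\frac{9y^3}{128}\le\frac2{11}+\frac9{1024}<\frac15 .$$

**Case II: $P\le1/2$ and $m'=y$.** Then $2H=1+P+P^3\le1+5P/4$. So
$$8\Lambda\le\frac{25}{16}-\frac P{16}\left(3-12P+34P^2\right)\le\frac{25}{16}<\frac85 .$$

**Case III: $P\le1/2$ and $m'=P$.** Then $2H=\frac{32}{27}+P-(P-\frac13)^2(P+\frac53)\le1.19+P$. So
$$8\Lambda\le1.4161+0.9639P-0.8175P^2-1.5625P^3 .$$
This cubic is concave for $P\ge0$. At $P=0.3$ its value is below $1.5896$ and its slope lies in $(0,0.0516)$. It is therefore below $8/5$ on $[0,1/2]$.

**Theorem 2.** *Consider an instance with arbitrary budgets in which every keyword $j$ satisfies either $b_{i,j}\in\{0,B_i\}$ for all $i$, or $b_{i,j}\le B_i/2$ for all $i$. Any solution to its configuration LP can be rounded, in randomized polynomial time, so that each bidder's expected payment is at least $4/5$ of its contribution to that solution. Hence such instances have a randomized $(5/4+\epsilon)$-approximation for every fixed $\epsilon>0$.*

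### 3.2 General instances

Both proofs use a partition of the keywords into two classes that is common to all bidders. In a general instance, a keyword may be large for one bidder and small for another. Step 1 must then round it on behalf of the first bidder, and it is no longer available to the second for the exchange (3). We do not know how to obtain the ratios above in that situation.
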